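# THE OPTIMAL CONSERVATISM OF TRACTABLE APPROXIMATIONS OF CHANCE-CONSTRAINED LINEAR MATRIX INEQUALITIES WITH DEPENDENT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, So and Wang constructed safe tractable approximations of chance-constrained linear matrix inequalities whose perturbations are described by a list of independence relations, and asked how conservative these are. We determine how conservative the best polynomial-time method must be. For standard Gaussian or unit subgaussian perturbations, $d\times d$ matrices and a tolerance $\epsilon\le 1/4$, the least conservatism that can be guaranteed over all lists is $\Theta\big(d/\sqrt{\epsilon(d+\ln(1/\epsilon))}\big)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, for $d=1$ we find its exact asymptotics as $\epsilon\to0$, and its exact value at every $\epsilon<1/2$ for the conditional value-at-risk version of the constraint. The results also hold for dependency graphs. The optimal methods are semidefinite programs that use only which pairs of perturbations are uncorrelated. Our lower bounds come from a theorem of independent interest: it is NP-hard to tell whether a list of independence relations forces a weighted sum to be nearly dominated by a standard Gaussian, or allows it to approximate an arbitrary prescribed law with the same mean and covariance. The reduction is randomized and starts from the recent Unique Games theorem.

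**Key words.** chance-constrained programming, linear matrix inequalities, dependency graphs, conditional value-at-risk, hardness of approximation

**AMS subject classifications.** 60E15, 68Q17, 90C15, 90C22, 90C60

## 1. Introduction.

A modeler who faces uncertain data rarely knows their joint distribution, but often knows that certain groups of the data are independent. Cheung, So and Wang [4] proposed to build chance-constrained programs on exactly this information. They considered constraints of the form

$$\inf_{\mathbb P\in\mathscr P}\ \Pr_{\xi\sim\mathbb P}\Big(A_0(x)+\sum_{i=1}^m\xi_iA_i(x)\preceq\mathbf 0\Big)\ge1-\epsilon, \tag{1.1}$$

where $A_0,\ldots,A_m$ are affine maps into the space $\mathcal S^d$ of $d\times d$ symmetric matrices. The set $\mathscr P$ is specified by tail conditions on each $\xi_i$ and by a list of subsets of the perturbations that are mutually independent.

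Since (1.1) is difficult to process, one replaces it by a *safe tractable approximation*, that is, an efficiently computable sufficient condition. The price is measured by the *conservatism* of the approximation. This is at most $\kappa$ if the approximation accepts every $x$ that would satisfy (1.1) even with perturbations $\kappa$ times larger. For independent Gaussian perturbations, a conservatism that is logarithmic in $d/\epsilon$ is achievable [3, 22].

The approximations in [4] also use a safety factor that is logarithmic in $d/\epsilon$, and their conservatism is the first question left open there. It can be large. If the list consists of all pairs and the random term is $\xi_1+\cdots+\xi_m$, then they require a margin of order $m$, while one of order $\sqrt m$ suffices. The real issue, therefore, is what the *best* efficient method can extract from a list of independence relations. In particular, can it certify Gaussian-type tails whenever the list implies them? In this paper we show that it cannot, and we determine the loss.

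**1.1. Related Work.** The approach of [4] extends that of Janson [11], who obtained exponential tail bounds by covering a dependency graph with independent sets. Covers do not capture all the information in a list. For instance, $k$-wise independence gives Gaussian-type tails down to probability $e^{-\Omega(k)}$ [21]. Pairwise independence, on the other hand, does not even imply the central limit theorem [10].

A second line of work uses only moments. El Ghaoui, Oks and Oustry [7] expressed the worst-case value-at-risk over a semidefinite-representable set of covariance matrices as a semidefinite program. Our upper bound for $d=1$ is an instance of their construction, applied to the set of matrices that underlies the Lovász number [14]. Such bounds are exact when nothing beyond second moments is known. One would expect them to be wasteful when large subsets are known to be independent.

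Tight probability and risk bounds under pairwise independence or overlapping marginals have been found in special cases [6, 20], and the exact computation of related bounds is known to be NP-hard [18]. These results leave open how well (1.1) can be approximated.

Our reduction uses the long code framework of Khot, Kindler, Mossel and O'Donnell [13]. It relies on the principle that functions with small influences see only second moments, which was developed by Mossel [15], Austrin and Mossel [2], and Raghavendra [19]. Its starting point is Khot's Unique Games Conjecture [12], proved in the recent preprint [17]. Without [17], our lower bounds hold as Unique Games hardness results.

**1.2. Our Contributions.** Our main result is Theorem 3.1. Fix any centered random vector $Z$ with covariance at most the identity. Given a list and a weighted sum $S$ of the perturbations, it is NP-hard under randomized reductions to distinguish between the following cases:

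- Some law with standard Gaussian marginals satisfies the list and makes $S$ close to $Z$.
- Every law with unit subgaussian marginals that satisfies the list makes $S$ nearly dominated, in the convex order, by a standard Gaussian vector.

In the first case, the law even satisfies all the relations of the associated dependency graph.

Let $\kappa^*(d,\epsilon)$ be the least conservatism achievable in polynomial time for such perturbations. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we deduce that

$$\kappa^*(d,\epsilon)=\Theta\bigg(\frac{d}{\sqrt{\epsilon\,(d+\ln(1/\epsilon))}}\bigg)\ \text{ for }\epsilon\le\tfrac14,\qquad \kappa^*(1,\epsilon)\sim\frac1{\sqrt{2\epsilon\ln(1/\epsilon)}}\ \text{ as }\epsilon\to0 .$$

For the scalar conditional value-at-risk (CVaR) constraint, which is the standard convex surrogate of (1.1) [16], we obtain the exact threshold. In each case, the matching algorithm ignores all independence beyond pairs. Thus the loss is polynomial, rather than logarithmic, in both $d$ and $1/\epsilon$.

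The main difficulty is that a long code reduction supplies one assignment, which behaves well on average. We need a probability law that satisfies *every* relation *exactly*. For a dependency graph, each variable must moreover be independent of all its non-neighbors taken together, although these are numerous enough to estimate $S$. Proposition 3.2 resolves this tension.

**1.3. Outline of the Paper.** Section 2 defines the model and states the two external results behind the reduction. Section 3 proves the hardness theorem. Section 4 gives the approximations and proves their optimality. We close with some remarks in Section 5.

## 2. Preliminaries.

A *list* is an explicitly given family $\mathcal L$ of subsets of $[m]=\{1,\ldots,m\}$. Its *graph* $G(\mathcal L)$ joins two distinct indices when no listed set contains both. We consider two classes of laws for $\xi\in\mathbb R^m$.

1. The class $\mathscr P_+(\mathcal L)$ consists of the laws under which $\mathbb E e^{\theta\xi_i}\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$ and all $i$, and the variables in each listed set are mutually independent. The first condition implies $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1$.
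2. The class $\mathscr P_-(\mathcal L)$ consists of the laws with standard Gaussian marginals for which $G(\mathcal L)$ is a *dependency graph*. This means that $(\xi_i)_{i\in I}$ and $(\xi_j)_{j\in J}$ are independent whenever $I,J$ are disjoint and no edge joins them.

Clearly, $\mathscr P_-(\mathcal L)\subseteq\mathscr P_+(\mathcal L)$. Our results hold for any rule that assigns to each list a set $\mathscr P$ with

$$\mathscr P_-(\mathcal L)\subseteq\mathscr P\subseteq\mathscr P_+(\mathcal L), \tag{2.1}$$

and we fix one such rule. This covers lists, the dependence graphs of [4] and the dependency graphs of [11], each with Gaussian or subgaussian marginals.

As in [4], we assume that $A_0\prec\mathbf 0$. An instance $(\mathcal L;A_0,\ldots,A_m)$ is *$\rho$-safe* if

$$\Pr\Big(A_0+\rho\sum_i\xi_iA_i\preceq\mathbf 0\Big)\ge1-\epsilon\quad\text{for every law in }\mathscr P .$$

This property becomes stronger as $\rho$ grows.

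**Definition 2.1.** *A test has* conservatism at most $\kappa$ *if it accepts only $1$-safe instances and accepts all $\kappa$-safe instances. For fixed $d$ and $\epsilon$, we write $\kappa^*(d,\epsilon)$ for the infimum of such $\kappa$ over all polynomial-time tests.*

A safe tractable approximation yields a test when it is applied to constant maps $A_i$. Hence, lower bounds on $\kappa^*$ apply to all such approximations, convex or not. Solving the semidefinite programs below to finite precision changes the conservatism by a factor arbitrarily close to one, and we ignore this.

Distances between laws are in total variation unless stated otherwise. The *influence* $\mathrm{Inf}_i(F)$ of the $i$-th argument of a function of independent arguments is the expected variance of $F$ given all the other arguments. For vector-valued $F$, we sum over the components.

A *unique game* consists of a bipartite graph $(U,V,E)$ and permutations $\pi_e$ of $[R]$ for $e\in E$. A labeling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\ell(u)=\pi_e(\ell(v))$. The *value* is the largest fraction of edges satisfied by a labeling.

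**Fact 2.1.** (Unique Games Theorem [17]) *For every $\iota\in(0,1/2)$, there are an integer $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$. It maps satisfiable formulas to games of value at least $1-\iota$, and unsatisfiable formulas to games of value at most $\iota$.*

**Fact 2.2.** (Invariance Principle [15], [9, Section 3]) *Let $X$ consist of $R$ independent blocks, each a copy of a fixed centered random vector with finite support. Let $\widetilde X$ be centered Gaussian with the same covariance. Fix an integer $J$, a Lipschitz function $\Psi:\mathbb R^s\to\mathbb R$ and $\eta>0$. Then there is a $\tau>0$, independent of $R$, with the following property. Let $P=(P_1,\ldots,P_s)$ be polynomials of degree at most $J$ whose monomials have degree at most one in each block. If each $P_j(X)$ has variance at most $1$ and block influences at most $\tau$, then*

$$|\mathbb E\Psi(P(X))-\mathbb E\Psi(P(\widetilde X))|\le\eta .$$

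## 3. The Hardness of Recognizing Gaussian Behavior.

**3.1. Main Theorem.** Let $g$ denote a standard Gaussian vector in $\mathbb R^p$.

**Theorem 3.1.** *Fix $\delta>0$ and a random vector $Z\in\mathbb R^p$ with $\mathbb EZ=0$ and $\mathbb EZZ^T\preceq I$. There is a randomized polynomial-time algorithm that maps a 3SAT formula to a list $\mathcal L$ of sets of bounded size and to rational vectors $a_1,\ldots,a_m\in\mathbb R^p$. With probability at least $2/3$, the sum $S=\sum_i\xi_ia_i$ has the following properties.*

*(a) If the formula is satisfiable, then some law in $\mathscr P_-(\mathcal L)$ can be coupled with $Z$ so that $\Pr(\|S-Z\|_2>\delta)\le\delta$.*

*(b) If the formula is unsatisfiable, then $\mathbb E\varphi(S)\le\mathbb E\varphi(g)+\delta$ for every law in $\mathscr P_+(\mathcal L)$ and every convex $1$-Lipschitz $\varphi:\mathbb R^p\to\mathbb R$.*

We may assume that $Z$ has finitely many atoms, with rational positions and probabilities. Indeed, we can replace $Z$ by its conditional expectation on a fine finite partition, shrink it slightly, and then round and recenter it. Write $\lambda$ for the law of $Z$ and $C\preceq I$ for its covariance.

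The proof relies on four propositions, which use the following notions. Let $Q$ be an exchangeable law of $(\gamma_1,\ldots,\gamma_k)\in\Gamma^k$, where the finite set $\Gamma$ is the support of $\gamma_1$.

- We call $Q$ *$K$-balanced* if $\mathbb Ef(\gamma_1)f(\gamma_2)\ge-\mathbb Ef(\gamma_1)^2/(K-1)$ for all $f:\Gamma\to\mathbb R$. Equivalently, the self-adjoint *pair operator* $f\mapsto\mathbb E[f(\gamma_2)\mid\gamma_1]$ has its spectrum in $[-1/(K-1),1]$.
- A *$D$-star* of $Q$ consists of a *center* $\gamma$, drawn from the marginal of $Q$, and $D$ conditionally independent samples of $(\gamma_2,\ldots,\gamma_k)$ given $\gamma_1=\gamma$. The entries of these samples are the *leaves*.

**3.2. A Local Model.** Let $r$ be a perfect square. Let $\mu$ be the law on $\mathbb R^p$ whose coordinates are independent sums of $r$ random signs, divided by $\sqrt r$. It has mean zero, identity covariance and finite support $T$.

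**Proposition 3.2.** *Fix $k\ge2$ and $\alpha>0$. For every sufficiently large integer $1/b$, there are an integer $K\ge k$ with $b^2K=1+O(b)$ and finitely supported random variables $\sigma,y_1,\ldots,y_k$ with a rational joint law, where $y_l=(\zeta_l,t_l)$ and $\zeta_l\in T$, such that the following hold.*

*(a) Given any value of $\sigma$, the conditional law $Q_\sigma$ of $(y_1,\ldots,y_k)$ is exchangeable and $K$-balanced.*

*(b) For any $D\ge0$, draw $\sigma$ and then a $D$-star of $Q_\sigma$. The $\zeta$-part of the center has law $\mu$ and is independent of the family of $\zeta$-parts of the leaves.*

*(c) There is a function $z(\sigma)$ whose law is within $\alpha+O(b)$ of $\lambda$. With probability at least $1-\alpha$ over $\sigma$, it is an atom of $\lambda$ and*

$$Q_\sigma(\zeta_1=\zeta)=\mu(\zeta)\big(1+b\langle z(\sigma),\zeta\rangle+O(b^2)\big)\quad\text{for all }\zeta\in T .$$

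*The implied constants do not depend on $b$.*

*Proof.* Let $\Lambda=r^{-1/2}\mathbb Z^p$, $B=\Lambda\cap[-L,L]^p$ and $\Omega=B-T$. Call $\omega\in\Omega$ *interior* if $\omega+T\subseteq B$. Fix $L$ so large that at least a $1-\alpha$ fraction of $\Omega$ is interior. Define

$$W(z,s)=1+b\langle z,s\rangle+\frac{b^2}2\big(\langle z,s\rangle^2-s^TCs\big).$$

Since $Z$ has mean zero and covariance $C$,

$$\sum_z\lambda(z)W(z,s)=1\quad\text{for all }s. \tag{3.1}$$

For small $b$, we may therefore define a probability law by

$$\Pr(\omega,\zeta_1,\ldots,\zeta_k,z)=\frac1{|\Omega|}\prod_{l=1}^k\mu(\zeta_l)\cdot\lambda(z)\,W\Big(z,\omega+\sum_{l=1}^k\zeta_l\Big).$$

Set

$$t_l=\begin{cases}(\omega+\zeta_l,\,z)&\text{if }\omega+\zeta_l\in B,\\ *&\text{otherwise,}\end{cases}\qquad\quad\sigma=\begin{cases}(\omega,z)&\text{if $\omega$ is interior,}\\ \omega&\text{otherwise.}\end{cases}$$

Let $z(\sigma)=z$ if $\omega$ is interior, and $z(\sigma)=0$ otherwise. Exchangeability is clear.

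To prove (a) and (c), condition on $(\omega,z)$. On the bounded range that occurs, $\ln W(z,s)=b\langle z,s\rangle-b^2s^TCs/2+O(b^3)$. Let $\nu$ be the probability law proportional to

$$\mu(\zeta)\exp\big(b\langle z,\zeta\rangle-b^2\omega^TC\zeta-b^2\zeta^TC\zeta/2\big).$$

Then $\nu(\zeta)=\mu(\zeta)(1+b\langle z,\zeta\rangle+O(b^2))$. In particular, $\nu$ has mean $O(b)$ and second moment matrix $I+O(b)$. The conditional law of $(\zeta_1,\ldots,\zeta_k)$ is

$$\prod_l\nu(\zeta_l)\cdot\Big(1-b^2\sum_{l<l'}\zeta_l^TC\zeta_{l'}+O(b^3)\Big).$$

Thus $\zeta_1$ has law $\nu(\zeta_1)(1+O(b^3))$. Since $\omega$ is uniform and $z$ has law $\lambda(z)(1+O(b))$, this gives (c).

Similarly, $(\zeta_1,\zeta_2)$ has law $\nu(\zeta_1)\nu(\zeta_2)(1-b^2\zeta_1^TC\zeta_2+O(b^3))$. As $C\preceq I$, every $f:T\to\mathbb R$ satisfies

$$\mathbb Ef(\zeta_1)f(\zeta_2)\ \ge\ -b^2\|\mathbb E_\nu[f(\zeta)\zeta]\|_2^2-O(b^3)\,\mathbb E_\nu f^2\ \ge\ -(b^2+c_0b^3)\,\mathbb Ef(\zeta_1)^2$$

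for a constant $c_0$. Let $K$ be the largest integer with $1/(K-1)\ge b^2+c_0b^3$. Given $(\omega,z)$, each $y_l$ is the same function of $\zeta_l$. Hence, the last inequality holds for functions of $y_l$ as well. Averaging it over $z$ when $\omega$ is not interior proves (a).

For (b), we first show that the law of $(\zeta_2,\ldots,\zeta_k)$ given $(\sigma,y_1)$ depends only on $t_1$. If $t_1=(u,z)$, then the conditioning fixes exactly $\omega$, $z$ and $\zeta_1$. The conditional law is proportional to

$$\prod_{l\ge2}\mu(\zeta_l)\cdot W(z,u+\zeta_2+\cdots+\zeta_k).$$

If $t_1=*$, then $\omega$ is not interior, and the conditioning fixes only $\omega$ and $\zeta_1$. By (3.1), the conditional law is then $\mu^{\otimes(k-1)}$.

Next, $\zeta_1$ has law $\mu$ by (3.1). For $u\in B$, the point $u-\zeta_1$ always lies in $\Omega$. Therefore,

$$\Pr(t_1=(u,z)\mid\zeta_1)=\frac{\lambda(z)}{|\Omega|}\,\mathbb E_{\mu^{\otimes(k-1)}}W(z,u+\zeta_2+\cdots+\zeta_k),$$

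which does not depend on $\zeta_1$. By taking complements, neither does $\Pr(t_1=*\mid\zeta_1)$. So $\zeta_1$ is independent of $t_1$, while the conditional law of the $\zeta$-parts of the leaves depends only on $t_1$. This proves (b). $\square$

Remark. When $\omega$ is interior, the leaves carry information about $z$, and the center is biased in the direction of $z$. The rare boundary values of $\omega$ offer the leaves the same information with the opposite bias. The two effects cancel exactly.

We now combine all the values of $\sigma$ into one alphabet. For an integer $M$, let

$$Q=\bigotimes_\sigma Q_\sigma^{\otimes M}. \tag{3.2}$$

This is an exchangeable law on $\Gamma^k$, where a *color* $\gamma\in\Gamma$ has one coordinate for each pair $(\sigma,j)$ with $j\in[M]$. Its pair operator is a tensor product, and the interval $[-1/(K-1),1]$ is closed under multiplication. Hence, $Q$ is $K$-balanced.

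Let $\zeta^{\sigma,j}(\gamma)$ be the $\zeta$-part of coordinate $(\sigma,j)$. A *seed* is a random pair $(\sigma,j)$, with $\sigma$ as in Proposition 3.2 and $j$ independent and uniform. Given fixed colors for a center and some leaves, apply $\zeta^{\sigma,j}$ to all of them, using one random seed. We call these colors *$\eta$-regular* if the resulting law of (center, leaves) is within $\eta$ of a product law whose first factor is $\mu$.

The coordinates of a $D$-star of $Q$ are independent $D$-stars of the laws $Q_\sigma$. By Proposition 3.2(b) and the law of large numbers, for fixed $D$ and $\eta>0$,

$$\Pr(\text{a $D$-star of $Q$ is $\eta$-regular})\to1\quad\text{as }M\to\infty. \tag{3.3}$$

**3.3. From Unique Games to Exchangeable Laws.** The next proposition hides the colors. If the formula is unsatisfiable, then every assignment looks locally like part of an exchangeable family of length $K$.

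**Proposition 3.3.** *Fix a rational $K$-balanced law $Q$ on $\Gamma^k$ with $K\ge k\ge2$, a finite set $\mathcal A$ and a rational $\eta\in(0,1)$. From a 3SAT formula, one can compute in polynomial time a set $\mathcal V$ and an exchangeable law $\Pi$ of $(q_1,\ldots,q_k)\in\mathcal V^k$ such that the following hold.*

*(a) The marginal probability $w(q)$ of each $q\in\mathcal V$ is at least inverse polynomial.*

*(b) If the formula is satisfiable, then there is a coloring $\mathrm{col}:\mathcal V\to\Gamma$ that maps $w$ to the marginal of $Q$. For every $D$, it maps a $D$-star of $\Pi$ to within $D\eta$ of a $D$-star of $Q$.*

*(c) If the formula is unsatisfiable and $f$ assigns to each $q$ a probability vector on $\mathcal A$, then $\mathbb E_\Pi[f(q_1)\otimes\cdots\otimes f(q_k)]$ is within $\eta$ of the law of the first $k$ entries of an exchangeable random element of $\mathcal A^K$.*

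*Proof.* Set $\beta=\eta/(2k)$, and apply Fact 2.1 with a constant $\iota\le\beta$ to be chosen below. Define $\Pi$ by the following experiment.

1. Draw $u\in U$ with probability proportional to its degree. Then draw independent uniform edges $e_l=(u,v_l)$ at $u$, for $l\in[k]$.
2. Draw strings $\gamma_1,\ldots,\gamma_k\in\Gamma^R$ whose $R$ columns are independent with law $Q$.
3. Resample each entry from the marginal of $Q$, independently with probability $\beta$. Call the resulting strings $\tilde\gamma_l$.
4. Output $q_l=(v_l,\tilde\gamma_l\circ\pi_{e_l})$.

After discarding isolated vertices, we have $\mathcal V=V\times\Gamma^R$, and (a) is clear.

For (b), take a labeling $\ell$ of value at least $1-\iota$ and put $\mathrm{col}(v,\gamma)=\gamma(\ell(v))$. This has the required marginal. Condition on the edges and on the set of resampled positions. Except with probability $k(\iota+\beta)\le\eta$, all $k$ edges are satisfied and no entry of column $\ell(u)$ is resampled. In that case, the colors of $q_1,\ldots,q_k$ are the entries of this column. Since the columns are independent, the colors of $q_2,\ldots,q_k$ given $q_1$ then have law $Q(\cdot\mid\mathrm{col}(q_1))$.

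Removing the conditioning, we see that their law given $q_1$ is within $\eta$ of $Q(\cdot\mid\mathrm{col}(q_1))$ on average over $q_1$. Adding the errors over $D$ samples proves (b).

For (c), let $\bar f_v$ be the function $f(v,\cdot)$ averaged over the resampling, and put

$$F_u(\gamma)=\mathbb E_{e=(u,v)}\,\bar f_v(\gamma\circ\pi_e).$$

The law in (c) equals $\mathbb E_u\mathbb E[F_u(\gamma_1)\otimes\cdots\otimes F_u(\gamma_k)]$. Resampling multiplies the degree-$j$ part of a function by $(1-\beta)^j$. Together with convexity, this gives

$$\sum_i\mathrm{Inf}_i(\bar f_v)\le\frac1\beta,\qquad\mathrm{Inf}_i(F_u)\le\mathbb E_{e=(u,v)}\,\mathrm{Inf}_{\pi_e^{-1}(i)}(\bar f_v).$$

Given $\tau>0$, call $u$ *exceptional* if some influence of $F_u$ exceeds $\tau$, and label $u$ by such a coordinate. Label each $v$ at random among the at most $2/(\beta\tau)$ coordinates where $\bar f_v$ has influence at least $\tau/2$, if there are any. Influences are at most one, so this satisfies in expectation at least a $\beta\tau^2/4$ fraction of the edges at each exceptional $u$. If $\iota<\eta\beta\tau^2/8$, then $u$ is exceptional with probability less than $\eta/2$.

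Now fix a non-exceptional $u$. Choose an orthonormal eigenbasis $\phi_0=1,\phi_1,\ldots$ of the pair operator, with eigenvalues $\theta_a$. Expand $F_u$ as a multilinear polynomial in the variables $\phi_a(\gamma(i))$, $a\ge1$. Its truncation $P$ to degree $J$ has $L^2$ error at most $(1-\beta)^J$.

For each $i\in[R]$ and $a\ge1$, independently take jointly Gaussian standard variables $g_{1,i,a},\ldots,g_{K,i,a}$ with all pairwise correlations equal to $\theta_a$. These exist because $-1/(K-1)\le\theta_a\le1$. The variables with $l\le k$ have the same covariances as the $\phi_a(\gamma_l(i))$.

Let $\mathrm{proj}$ be the Euclidean projection onto the probability simplex of $\mathbb R^{\mathcal A}$. Given the Gaussians, draw $X_l\in\mathcal A$ independently from $\mathrm{proj}(P(g_l))$, where $g_l=(g_{l,i,a})_{i,a}$. Then $(X_1,\ldots,X_K)$ is exchangeable.

For each word $(s_1,\ldots,s_k)\in\mathcal A^k$, apply Fact 2.2 to the Lipschitz function

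$$\Psi(Y_1,\ldots,Y_k)=\prod_l\mathrm{proj}(Y_l)_{s_l}.$$

Note that $\mathrm{proj}(F_u)=F_u$. If we take $J$ large and then $\tau$ small, both independently of $R$, then the law of $(X_1,\ldots,X_k)$ is within $\eta/2$ of $\mathbb E[F_u(\gamma_1)\otimes\cdots\otimes F_u(\gamma_k)]$. This fixes $\tau$ and hence $\iota$. Averaging over $u$, with arbitrary exchangeable laws for the exceptional ones, proves (c). $\square$

**3.4. From Approximate to Exact Independence.** For a graph $H$, write $N_H(i)$ for the neighborhood of $i$. In what follows, the edges of $H$ join *independent* variables. The first result adapts the mixing argument of Alon, Goldreich and Mansour [1]. Its point is that $\eta$ does not depend on the size of $H$.

**Proposition 3.4.** *Given $\mu$, a degree bound $\Delta_0$ and $\alpha\in(0,1)$, there is an $\eta>0$ with the following property. Let $H$ be a graph on $\mathcal W$ with maximum degree at most $\Delta_0$. Let $\mathbb P$ be a law on $T^{\mathcal W}$ under which each pair $(\zeta_i,\zeta_{N_H(i)})$ is within $\eta$ of a product law with first factor $\mu$. Then there is a law $\mathbb P'$ such that, under $(1-\alpha)\mathbb P+\alpha\mathbb P'$, each $\zeta_i$ has law $\mu$ and is independent of $\zeta_{N_H(i)}$.*

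*Proof.* Fix an orthonormal basis $\chi_0=1,\chi_1,\ldots$ of $L^2(\mu)$. Call a product $\chi=\prod_{j\in J}\chi_{a_j}(\zeta_j)$ with all $a_j\ne0$ *local* if $i\in J\subseteq\{i\}\cup N_H(i)$ for some $i$. The conclusion holds exactly when every local product has mean zero. Local products are bounded by a constant $c_1$, so $|\mathbb E_{\mathbb P}\chi|\le2c_1\eta$.

Say that two local products conflict if their supports are at distance at most two in $H$. Each conflicts with boundedly many others. Hence, they can be split into $c_2$ conflict-free classes, where $c_1,c_2$ depend only on $\mu$ and $\Delta_0$. For each class, consider the function

$$\prod_{\chi\text{ in the class}}(1-e_\chi\chi),\qquad\text{where }e_\chi=\frac{c_2(1-\alpha)}\alpha\,\mathbb E_{\mathbb P}\chi .$$

For small $\eta$, this is a probability density with respect to $\mu^{\otimes\mathcal W}$, because its factors are nonnegative, have mean one and involve disjoint variables.

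A product of two or more members of a class is a basis function whose support has diameter greater than two. It is therefore not local. By orthonormality, a local product $\chi$ has mean $-e_\chi$ under the density of its own class, and mean zero under the others. The average of the $c_2$ densities defines the required $\mathbb P'$. $\square$

A *cycle of length $j$* in a hypergraph is a cyclic alternating sequence of $j$ distinct vertices and $j$ distinct hyperedges, in which each hyperedge contains the two vertices next to it.

**Proposition 3.5.** *Consider a hypergraph on $\mathcal W$ with no cycles of length $2$, $3$ or $4$, and let $H$ join the vertices that share a hyperedge. Let $\mathcal L$ be the list on $\mathcal W\times[p]$ consisting of the sets $\{i\}\times[p]$ for all vertices $i$ and $e\times[p]$ for all hyperedges $e$. Suppose that each $\xi_i\in\mathbb R^p$ is standard Gaussian and independent of $\xi_{N_H(i)}$. Then the law of $\xi$ belongs to $\mathscr P_-(\mathcal L)$.*

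*Proof.* Take nonempty disjoint sets $I,J$ with no edge of $G(\mathcal L)$ between them, and let $\bar I,\bar J$ be their projections to $\mathcal W$. Every vertex of $\bar I$ is equal or $H$-adjacent to every vertex of $\bar J$. If one projection is a single vertex $i$, the required independence follows because $\xi_i$ has independent coordinates and is independent of $\xi_{N_H(i)}$.

Otherwise, we claim that $\bar I\cup\bar J$ is a clique of $H$. Suppose that distinct $i,i'\in\bar I$ are not adjacent. Then neither is in $\bar J$. Take distinct $j,j'\in\bar J$ and hyperedges

$$e_1\supseteq\{i,j\},\quad e_2\supseteq\{j,i'\},\quad e_3\supseteq\{i',j'\},\quad e_4\supseteq\{j',i\}.$$

The only possible coincidences are $e_1=e_4$ and $e_2=e_3$. According as two, one or none of them occur, we obtain a cycle of length $2$, $3$ or $4$, a contradiction. The same argument applies to $\bar J$, which proves the claim. On a clique, each vector is independent of all the others jointly, so all their coordinates are mutually independent. $\square$

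**3.5. Proof of Theorem 3.1.** We choose the constants in the following order. Each may depend on the earlier ones, and none depends on the formula.

1. Let $\alpha>0$ be small in terms of $\delta$ and $Z$.
2. By the central limit theorem, for large $r$ we can couple $\zeta\sim\mu$ with $g$, coordinate by coordinate, so that $\mathbb Eg\zeta^T=\rho_0I$ and $1-\alpha\le\rho_0\le1$. Put $\psi(\zeta)=\mathbb E[g\mid\zeta]$.
3. Choose $k\ge2$ and $\alpha_1>0$ so that any random vector whose mixed moments of order at most $k$ are within $\alpha_1$ of those of $g$ is within $\alpha$ of $g$ in the $1$-Wasserstein distance. This is possible because convergence of all moments to those of $g$ implies Wasserstein convergence.
4. Apply Proposition 3.2 with a small $b$. This fixes $K$.
5. Choose a small $\alpha_2>0$. By truncating and rounding, fix a finite set $\mathcal A\subset\mathbb R^p$ and a map $[\,\cdot\,]:\mathbb R^p\to\mathcal A$ such that $\mathbb E\|[Y]-Y\|_2^k\le\alpha_2^k$ whenever the coordinates of $Y$ satisfy $\mathbb Ee^{\theta Y_c}\le e^{\theta^2}$ for all $\theta$. Then choose a small $\alpha_3>0$.
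6. Choose integers $D>\alpha_3^{-2}\ln|\mathcal A|$ and $\Delta\ge100k^2D/\alpha_3$.
7. Choose a rational $\eta\le\alpha_3/(200(\Delta+1)^2)$ that is admissible in Proposition 3.4 for $\Delta_0=k\Delta$. By (3.3), choose $M$ so that, for each $j\le\Delta$, a $j$-star of the law $Q$ in (3.2) is $\eta$-regular with probability at least $1-\eta$.

**A. The construction.** Apply Proposition 3.3 to obtain $\mathcal V$, $\Pi$ and $w$, and let $w_0=\min_qw(q)$. Let $N$ be a sufficiently large polynomial in the input size. Below, $o(1)$ denotes terms that this choice makes smaller than any prescribed constant.

Replace each $q$ by a *cloud* of $\lceil Nw(q)\rceil$ vertices, which share the weight $w(q)$ equally. The resulting set $\mathcal W$ has at most $2N$ vertices, with weights $w_i\le1/N$. Let $\Pi'$ be the law on $\mathcal W^k$ obtained by sampling from $\Pi$ and choosing independent uniform members of the clouds.

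Following the deletion method of Erdős [8], sample $DN$ independent tuples from $\Pi'$. Delete each tuple that has a repeated entry, lies on a cycle of length at most four, or contains a vertex occurring in more than $\Delta$ tuples. The remaining tuples are our hyperedges. Define $H$ and $\mathcal L$ as in Proposition 3.5, and let

$$S=\frac1b\sum_{i\in\mathcal W}w_i\xi_i,\qquad\xi_i\in\mathbb R^p .$$

This is a sum of the required form in $m=p|\mathcal W|$ scalar perturbations.

A tuple has a repeated entry with probability at most $k^2/(Nw_0)$. It contains two given distinct vertices with probability at most $k^2/(Nw_0)^2$. Hence, the expected number of cycles of length $j\le4$ is at most $(2Dk^2/w_0^2)^j$, which does not grow with $N$. Each vertex occurs in at most $kD$ tuples in expectation, so a given tuple violates the degree bound with probability at most $k^2D/\Delta$. The expected deleted fraction is thus at most $\alpha_3/100+o(1)$.

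For $f:\mathcal W\to\mathcal A$, compare the law of $(f(i_1),\ldots,f(i_k))$ under $\Pi'$ with its empirical law over the sampled tuples. By Hoeffding's inequality, the probability that they differ by more than $\alpha_3$ for some $f$ is at most

$$|\mathcal A|^{2N}\,2^{|\mathcal A|^k}\exp(-2\alpha_3^2DN)=o(1).$$

Consequently, the following holds with probability at least $0.9$.

> (E) For every $f:\mathcal W\to\mathcal A$, the laws of $(f(i_1),\ldots,f(i_k))$ under $\Pi'$ and under a uniformly chosen hyperedge are within $2\alpha_3$.

**B. Satisfiable formulas.** Give each vertex the color of its cloud. The *star of $i$* is formed by the sampled tuples that contain $i$ exactly once. Call $i$ *good* if there are at most $\Delta$ such tuples and the colors of its star are $\eta$-regular.

Condition on which samples contain $i$ exactly once. By exchangeability, removing $i$ from them leaves independent tuples with law

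$$\Pi'(\,\cdot\mid i_1=i,\ i\notin\{i_2,\ldots,i_k\}).$$

This law is within $k/(Nw_0)$ of $\Pi'(\cdot\mid i_1=i)$. Average over $i$ with the weights $w_i$, and sum over the possible numbers $j\le\Delta$ of tuples. By Proposition 3.3(b), the expected weight of the vertices that are not good is at most

$$\frac{kD}\Delta+\sum_{j=0}^\Delta(j+1)\eta+o(1)\le\frac{\alpha_3}{50}.$$

With probability at least $0.9$, this weight is at most $\alpha_3$. Fix such an outcome of the reduction.

We now define the law of $\xi$. Draw a seed $(\sigma,j)$, and set $\zeta_i=\zeta^{\sigma,j}(\mathrm{col}(i))$ for every good $i$. Give all other vertices fresh independent values with law $\mu$. The resulting law $\mathbb P$ satisfies the hypothesis of Proposition 3.4. Indeed, for a good vertex, we have only discarded or resampled some leaves of an $\eta$-regular star. For any other vertex, the independence is exact.

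Draw $\zeta$ from the corrected law $(1-\alpha)\mathbb P+\alpha\mathbb P'$. Then draw each $\xi_i$ independently from the conditional law of $g$ given the value $\zeta_i$, under the coupling of step 2. Each $\xi_i$ is standard Gaussian and independent of $\xi_{N_H(i)}$. By Proposition 3.5, the law of $\xi$ belongs to $\mathscr P_-(\mathcal L)$.

It remains to evaluate $S$. Conditional independence gives

$$\mathbb E\Big\|S-\frac1b\sum_iw_i\psi(\zeta_i)\Big\|_2^2\le\frac p{b^2N}.$$

When $\zeta$ comes from $\mathbb P$, the sum $b^{-1}\sum_iw_i\psi(\zeta_i)$ is within $2\alpha_3\max\|\psi\|_2/b$ of

$$\frac1b\sum_iw_i\,\psi\big(\zeta^{\sigma,j}(\mathrm{col}(i))\big)=\frac1b\,\mathbb E_{Q_\sigma}\psi(\zeta_1).$$

The equality holds because the weighted distribution of the colors is exactly the marginal of $Q$. We have $\mathbb E_\mu\psi=0$ and $\mathbb E_\mu\psi(\zeta)\zeta^T=\rho_0I$. By Proposition 3.2(c), the right-hand side is therefore $\rho_0z(\sigma)+O(b)$ with probability at least $1-\alpha$.

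For small $b$, we can couple $z(\sigma)$ with $Z$ so that they differ with probability at most $2\alpha$. If $b$ and then $\alpha_3$ are small enough, we conclude that

$$\Pr\big(\|S-Z\|_2>\alpha(1+\max\|Z\|_2)\big)\le5\alpha .$$

This proves (a).

**C. Unsatisfiable formulas.** Assume (E), and take any law in $\mathscr P_+(\mathcal L)$. Add independent centered Gaussian noise to each scalar perturbation so that its variance becomes exactly one. The resulting $\xi'$ still satisfies the list, and its coordinates obey $\mathbb Ee^{\theta\xi'_{i,c}}\le e^{\theta^2}$. Define the random assignment $f(i)=[\xi'_i]$ and the sum $S_f=b^{-1}\sum_iw_if(i)$. By Jensen's inequality and step 5,

$$\mathbb E\varphi(S)\le\mathbb E\varphi(S_f)+\alpha_2/b. \tag{3.4}$$

For each value of $f$, apply Proposition 3.3(c) to the empirical distributions of $f$ on the clouds. This yields, conditionally on $f$, an exchangeable family $X_1,\ldots,X_K\in\mathcal A$. The law of its first $k$ entries is within $\eta\le\alpha_3$ of the law of $(f(i_1),\ldots,f(i_k))$ under $\Pi'$. Put

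$$Y=\frac1{bK}\sum_{l=1}^KX_l .$$

The marginal of $\Pi'$ is $(w_i)$, so $\|\mathbb E[Y\mid f]-S_f\|_2\le2\alpha_3\max_{s\in\mathcal A}\|s\|_2/b$. For small $\alpha_2$ and $\alpha_3$, (3.4) and a second use of Jensen's inequality give

$$\mathbb E\varphi(S)\le\mathbb E\varphi(Y)+\alpha. \tag{3.5}$$

We claim that $Y$ has nearly Gaussian moments. For $j\le k$ and coordinates $c_1,\ldots,c_j\in[p]$, exchangeability gives

$$\mathbb E\prod_{a=1}^jY_{c_a}=\sum_{\{J_1,\ldots,J_s\}}\frac{K(K-1)\cdots(K-s+1)}{(bK)^j}\ \mathbb E\prod_{l=1}^s\prod_{a\in J_l}X_{l,c_a}, \tag{3.6}$$

where the sum runs over the partitions of $[j]$.

By (E), the unconditional law of $(X_1,\ldots,X_k)$ is within $3\alpha_3$ of that of $([\xi'_{i_1}],\ldots,[\xi'_{i_k}])$, where $(i_1,\ldots,i_k)$ is a uniform hyperedge independent of $\xi'$. The $k$-th absolute moments of the $\xi'_i$ are uniformly bounded. Hence, by Hölder's inequality, replacing $X_l$ by $\xi'_{i_l}$ changes (3.6) by at most $\alpha_1/2$, provided that $\alpha_2$ and then $\alpha_3$ are small enough.

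On every hyperedge, all the coordinates of $\xi'$ are independent, with mean zero and variance one. After the replacement, the terms of (3.6) are therefore of three kinds.

- A partition with a singleton contributes zero.
- A partition into pairs has coefficient $1+O(b)$. Its expectation is one if the coordinates agree within every pair, and zero otherwise.
- Any other partition has $s\le(j-1)/2$. Its coefficient is $O(b)$, and its expectation is bounded in terms of $k$.

By Wick's formula, the total is $\mathbb E\prod_ag_{c_a}+O(b)$. For small $b$, all moments of $Y$ of order at most $k$ are thus within $\alpha_1$ of those of $g$. By step 3 and (3.5), we obtain $\mathbb E\varphi(S)\le\mathbb E\varphi(g)+2\alpha$. This proves (b) and completes the proof of Theorem 3.1. $\square$

Remark. If we take $r=1$ and use $\zeta_i$ in place of $\xi_i$ in part B, then Theorem 3.1(a) holds with symmetric $\pm1$ marginals instead of Gaussian ones. The hardness therefore also applies to bounded variables.

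## 4. Chance-Constrained Linear Matrix Inequalities: From Hardness to Optimal Approximations.

Define

$$\mathcal E=\{\Sigma\in\mathcal S^m:\ \Sigma\succeq\mathbf 0,\ \ \Sigma_{ii}=1,\ \ \Sigma_{ij}=0\text{ whenever $i\ne j$ lie in a common listed set}\}.$$

For $\Sigma\in\mathcal E$, the Gaussian law $N(0,\Sigma)$ belongs to $\mathscr P_-(\mathcal L)$. Conversely, the covariance of any law in $\mathscr P_+(\mathcal L)$ becomes an element of $\mathcal E$ after adding a nonnegative diagonal matrix.

**4.1. The Scalar Case.** Let $d=1$ and write $a(x)=(A_1(x),\ldots,A_m(x))$. By the above observations, the worst-case variance of $a^T\xi$ over $\mathscr P$ is

$$v(a)=\max_{\Sigma\in\mathcal E}a^T\Sigma a .$$

Recall that $\mathrm{CVaR}_\epsilon(S)=\min_t\{t+\mathbb E(S-t)_+/\epsilon\}$, and that $\mathrm{CVaR}_\epsilon(S)\le t$ implies $\Pr(S>t)\le\epsilon$. Let $z_\epsilon$ be the $(1-\epsilon)$-quantile of a standard Gaussian variable $g$, and put

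$$h_\epsilon=\sqrt{\frac{1-\epsilon}\epsilon},\qquad c_\epsilon=\mathrm{CVaR}_\epsilon(g)=\frac{e^{-z_\epsilon^2/2}}{\epsilon\sqrt{2\pi}} .$$

Consider the following system of linear matrix inequalities:

$$\begin{array}{ll}\text{find}&x,\ t\in\mathbb R,\ Y\in\mathcal S^m\\[2pt] \text{such that}&A_0(x)+h_\epsilon t\le0,\qquad\mathrm{tr}(Y)\le t,\qquad\begin{bmatrix}Y&a(x)\\a(x)^T&t\end{bmatrix}\succeq\mathbf 0,\\[8pt] &Y_{ij}=0\quad\text{for every edge $ij$ of }G(\mathcal L).\end{array} \tag{4.1}$$

**Theorem 4.1.** *Let $\epsilon\in(0,1/2)$, and let $\mathscr P$ satisfy (2.1).*

*(a) The system (4.1) is a safe tractable approximation of (1.1), with conservatism at most $h_\epsilon/z_\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

$$\frac{h_\epsilon}{c_\epsilon}\le\kappa^*(1,\epsilon)\le\frac{h_\epsilon}{z_\epsilon}.$$

*(b) Suppose that $\rho$-safety is instead defined by $A_0+\rho\sup_{\mathscr P}\mathrm{CVaR}_\epsilon(a^T\xi)\le0$. Then (4.1) is safe, with conservatism at most $h_\epsilon/c_\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test has a smaller conservatism.*

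*Proof.* Since $I\in\mathcal E$, semidefinite duality shows that the constraints involving $Y$ can be met exactly when $t\ge\sqrt{v(a(x))}$. Thus (4.1) says that $A_0+h_\epsilon\sqrt{v(a)}\le0$.

For a centered variable $S$ of variance at most $v$, we have

$$\mathbb E(S-t)_+=\frac{\mathbb E|S-t|-t}2\le\frac{\sqrt{v+t^2}-t}2 .$$

Minimizing over $t$ gives $\mathrm{CVaR}_\epsilon(S)\le h_\epsilon\sqrt v$, so (4.1) is safe in both senses. Some Gaussian law in $\mathscr P$ gives $a^T\xi$ the variance $v(a)$. Hence, $\rho$-safety implies $A_0+\rho z_\epsilon\sqrt{v(a)}\le0$ in (a), and $A_0+\rho c_\epsilon\sqrt{v(a)}\le0$ in (b). This proves the upper bounds.

For the lower bounds, fix $0<h<h_\epsilon$. Let $Z$ equal $h$ with probability $1/(1+h^2)$, and $-1/h$ otherwise. It has mean zero and variance one. Apply Theorem 3.1 with a small $\delta<1/(1+h^2)-\epsilon$, and put $A_0=-t$ for a positive rational $t\in[h-2\delta,h-\delta)$.

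If the formula is satisfiable, some law in $\mathscr P$ has $\Pr(S>t)>\epsilon$. The instance is then not $1$-safe in either sense. If the formula is unsatisfiable, every law in $\mathscr P$ has

$$\mathrm{CVaR}_\epsilon(S)\le z_\epsilon+\frac{\mathbb E(g-z_\epsilon)_++\delta}\epsilon=c_\epsilon+\frac\delta\epsilon .$$

The instance is then $t/(c_\epsilon+\delta/\epsilon)$-safe in both senses. A test with at most this conservatism would therefore put 3SAT in BPP. Letting $\delta\to0$ and $h\to h_\epsilon$ completes the proof. $\square$

Remarks.

1. Both $z_\epsilon$ and $c_\epsilon$ are asymptotic to $\sqrt{2\ln(1/\epsilon)}$, which gives the asymptotics announced in Section 1.2. The bounds are already close at ordinary tolerances. For $\epsilon=0.01$, they place $\kappa^*(1,\epsilon)$ between $3.73$ and $4.28$.
2. The result can also be phrased in terms of probabilities. For fixed $t,\delta>0$, it is NP-hard under randomized reductions to distinguish
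$$\sup_{\mathscr P}\Pr(S>t)\ge\frac1{1+t^2}-\delta\qquad\text{from}\qquad\sup_{\mathscr P}\Pr(S>t)\le e^{-t^2/2}+\delta,$$
whenever these ranges are disjoint. To see this, take $h$ slightly above $t$ and use $\mathbf 1_{\{s>t\}}\le(1+t(s-t))_+\le e^{t(s-t)}$. The two sides are the bounds of Cantelli and Chernoff.

**4.2. The General Case.** Write $U=-A_0(x)\succ\mathbf 0$ and $A_i=A_i(x)$. We use the test

$$\max_{\Sigma\in\mathcal E}\ \sum_{i,j}\Sigma_{ij}\,\mathrm{tr}\big(U^{-1}A_iU^{-1}A_j\big)\le\epsilon, \tag{4.2}$$

which is a semidefinite program for each $x$. To make it usable for optimization, we also introduce the set

$$\mathcal C=\Big\{x:\ U\succ\mathbf 0,\ \ \sum_{i,j}\Sigma_{ij}A_iU^{-1}A_j\preceq\frac\epsilon d\,U\ \text{ for all }\Sigma\in\mathcal E\Big\}.$$

**Theorem 4.2.** *Let $d\ge1$ and $\epsilon\in(0,1/4]$, and let $\mathscr P$ satisfy (2.1). Put*

$$\kappa=\min\{\sqrt{12d},\ d/z_\epsilon\}/\sqrt\epsilon .$$

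*(a) The test (4.2) accepts only $1$-safe points. The set $\mathcal C$ is convex and contains all $\kappa$-safe points. If the test rejects $x$, then $x\notin\mathcal C$, and a hyperplane separating $x$ from $\mathcal C$ can be computed efficiently. In particular, the test has conservatism at most $\kappa$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we have, with absolute implied constants,*

$$\kappa^*(d,\epsilon)=\Theta\bigg(\frac d{\sqrt{\epsilon\,(d+\ln(1/\epsilon))}}\bigg).$$

*Proof.* (a) Put $X=\sum_i\xi_iU^{-1/2}A_iU^{-1/2}$. At perturbation level $\rho$, the matrix inequality fails exactly when $\rho\lambda_{\max}(X)>1$. If (4.2) holds, then $\Pr(\lambda_{\max}(X)>1)\le\mathbb E\,\mathrm{tr}(X^2)\le\epsilon$, so $x$ is $1$-safe.

For fixed $\Sigma\succeq\mathbf 0$ and $y\in\mathbb R^d$, the function

$$x\mapsto\sum_{i,j}\Sigma_{ij}\,y^TA_iU^{-1}A_jy-\frac\epsilon d\,y^TUy \tag{4.3}$$

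is convex on $\{x:U\succ\mathbf 0\}$. Indeed, factoring $\Sigma$ writes the first term as a sum of matrix fractional functions of affine arguments. Hence, $\mathcal C$ is convex.

If (4.2) fails, its maximizer $\Sigma$ gives $\lambda_{\max}(\mathbb EX^2)>\epsilon/d$ under $N(0,\Sigma)$. Take a top eigenvector $u$ and set $y=U^{-1/2}u$. Then (4.3) is positive at $x$, and its linearization at $x$ separates $x$ from $\mathcal C$.

Now let $x\notin\mathcal C$. There are a centered Gaussian law in $\mathscr P$ and a unit vector $u$ with $V:=\mathbb E\|Xu\|_2^2>\epsilon/d$. Since $\|Xu\|_2^2$ is a nonnegative Gaussian quadratic form, we have $\mathbb E\exp(-\theta\|Xu\|_2^2)\le(1+2\theta V)^{-1/2}$ for $\theta>0$. Taking $\theta=6/V$ gives

$$\Pr\big(\|Xu\|_2^2\le V/12\big)\le\sqrt{e/13}<1/2 .$$

As $X$ and $-X$ have the same law, $\Pr(\lambda_{\max}(X)>\sqrt{V/12})>1/4$. So $x$ is not $\sqrt{12d/\epsilon}$-safe.

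Moreover, some unit vector $u'$ satisfies $\mathbb E(u'^TXu)^2\ge V/d>\epsilon/d^2$. By polarization, some unit vector $y$ satisfies $\mathbb E(y^TXy)^2>\epsilon/d^2$. Since $y^TXy$ is a centered Gaussian variable and is at most $\lambda_{\max}(X)$, the point $x$ is not $d/(z_\epsilon\sqrt\epsilon)$-safe either. This proves (a).

(b) The upper bound follows from (a), because $z_\epsilon=\Theta(\sqrt{\ln(1/\epsilon)})$ for $\epsilon\le1/4$. For $d=1$, the lower bound follows from Theorem 4.1.

Let $d\ge2$ and $s=\lfloor d/2\rfloor$. Identify $\mathbb R^p$, where $p=s^2$, with the space of $s\times s$ matrices, and let $\|\cdot\|$ be the spectral norm. Let $u,u'\in\{\pm1\}^s$ be independent and uniform, and set

$$Z=\begin{cases}uu'^T/\sqrt{2\epsilon}&\text{with probability }2\epsilon,\\ \mathbf 0&\text{otherwise.}\end{cases}$$

Then $Z$ is centered, with identity covariance. Apply Theorem 3.1 with $\delta=\epsilon/3$. Choose a rational $t$ with $s/(2\sqrt{2\epsilon})\le t<s/\sqrt{2\epsilon}-\delta$, and put

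$$A_0=-tI,\qquad A_i=\begin{bmatrix}\mathbf 0&a_i\\a_i^T&\mathbf 0\end{bmatrix},$$

padding $A_i$ with zeros if $d$ is odd. The matrix inequality at level $\rho$ reads $\rho\|S\|\le t$.

If the formula is satisfiable, some law in $\mathscr P$ has $\Pr(\|S\|>t)\ge2\epsilon-\delta>\epsilon$. The instance is then not $1$-safe.

Suppose that the formula is unsatisfiable. A standard Gaussian $s\times s$ matrix satisfies $\Pr(\|g\|>2\sqrt s+\theta)\le e^{-\theta^2/2}$ for $\theta\ge0$ [5]. With $\theta_0=\sqrt{2\ln(1/\epsilon)}>3/2$, integration gives

$$\mathbb E(\|g\|-2\sqrt s-\theta_0)_+\le\epsilon/\theta_0\le2\epsilon/3 .$$

The function under the expectation is convex and $1$-Lipschitz. By Theorem 3.1(b) and Markov's inequality, every law in $\mathscr P$ satisfies $\Pr(\|S\|>2\sqrt s+\theta_0+1)\le\epsilon$. The instance is thus $t/(2\sqrt s+\theta_0+1)$-safe. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it follows that

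$$\kappa^*(d,\epsilon)\ge\frac s{2\sqrt{2\epsilon}\,(2\sqrt s+\theta_0+1)},$$

which has the claimed order. $\square$

Remarks.

1. Part (a) supplies the oracle needed by a cutting plane method. At each point, it either certifies safety or returns a cut that retains all $\kappa$-safe points.
2. Suppose that $A_0(x)=-t(x)U_0$, where $t$ is affine and $U_0\succ\mathbf 0$ is fixed. Let $F(x)$ have the columns $\mathrm{vec}(U_0^{-1/2}A_i(x)U_0^{-1/2})$. Then (4.2) is equivalent to the system
$$\begin{bmatrix}Y&F(x)^T\\F(x)&t(x)I\end{bmatrix}\succeq\mathbf 0,\qquad\mathrm{tr}(Y)\le\epsilon\,t(x),\qquad Y_{ij}=0\ \text{ for every edge $ij$ of }G(\mathcal L).$$

## 5. Conclusion.

We determined, up to absolute constants and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the least conservatism of polynomial-time approximations of chance-constrained linear matrix inequalities with tolerance at most $1/4$, when the perturbations are Gaussian or subgaussian and are described by independence relations. For the scalar CVaR constraint, we found the exact value. In the worst case over lists or dependency graphs, second moments are essentially all that an efficient method can use.

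Several questions remain. For the scalar chance constraint at a fixed tolerance, our bounds differ by the factor $c_\epsilon/z_\epsilon$, and the exact threshold may depend on the choice of $\mathscr P$ in (2.1). Our reduction is randomized and treats $d$ and $\epsilon$ as constants, and it would be interesting to remove either restriction. Finally, the lower bounds do not exclude much better guarantees for structured lists, such as those arising from the quadratic perturbations studied in [4].

## REFERENCES

[1] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-Wise Independence versus $k$-Wise Independence. *Information Processing Letters*, 88(3):107–110, 2003.

[2] P. Austrin and E. Mossel. Approximation Resistant Predicates from Pairwise Independence. *Computational Complexity*, 18(2):249–271, 2009.

[3] A. Ben-Tal and A. Nemirovski. On Safe Tractable Approximations of Chance-Constrained Linear Matrix Inequalities. *Mathematics of Operations Research*, 34(1):1–25, 2009.

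[4] S.-S. Cheung, A. M.-C. So, and K. Wang. Linear Matrix Inequalities with Stochastically Dependent Perturbations and Applications to Chance-Constrained Semidefinite Optimization. *SIAM Journal on Optimization*, 22(4):1394–1430, 2012.

[5] K. R. Davidson and S. J. Szarek. Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

[6] X. V. Doan, X. Li, and K. Natarajan. Robustness to Dependency in Portfolio Optimization Using Overlapping Marginals. *Operations Research*, 63(6):1468–1488, 2015.

[7] L. El Ghaoui, M. Oks, and F. Oustry. Worst-Case Value-at-Risk and Robust Portfolio Optimization: A Conic Programming Approach. *Operations Research*, 51(4):543–556, 2003.

[8] P. Erdős. Graph Theory and Probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[9] M. Isaksson and E. Mossel. Maximally Stable Gaussian Partitions with Discrete Applications. *Israel Journal of Mathematics*, 189:347–396, 2012.

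[10] S. Janson. Some Pairwise Independent Sequences for Which the Central Limit Theorem Fails. *Stochastics*, 23(4):439–448, 1988.

[11] S. Janson. Large Deviations for Sums of Partly Dependent Random Variables. *Random Structures and Algorithms*, 24(3):234–248, 2004.

[12] S. Khot. On the Power of Unique 2-Prover 1-Round Games. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, pages 767–775, 2002.

[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

[14] L. Lovász. On the Shannon Capacity of a Graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

[15] E. Mossel. Gaussian Bounds for Noise Correlation of Functions. *Geometric and Functional Analysis*, 19(6):1713–1756, 2010.

[16] A. Nemirovski and A. Shapiro. Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.

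[17] OpenAI. The Unique Games Theorem. Preprint, available at `github.com/openai/math`, September 2026.

[18] D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra, and K. Natarajan. Extremal Probability Bounds in Combinatorial Optimization. arXiv:2109.01591, 2021.

[19] P. Raghavendra. Optimal Algorithms and Inapproximability Results for Every CSP? In *Proceedings of the 40th ACM Symposium on Theory of Computing*, pages 245–254, 2008.

[20] A. Ramachandra and K. Natarajan. Tight Probability Bounds with Pairwise Independence. arXiv:2006.00516, 2020.

[21] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding Bounds for Applications with Limited Independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250, 1995.

[22] A. M.-C. So. Moment Inequalities for Sums of Random Matrices and Their Applications in Optimization. *Mathematical Programming*, 130(1):125–151, 2011.
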